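# Rhino without Causal Sufficiency: History-Dependent Noise Identifies Causal Mechanisms under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden common causes are a basic obstacle to causal discovery from time series. The Rhino model of Gong et al. (2022) combines non-linear instantaneous effects with history-dependent noise, but its identifiability proof assumes that no such causes exist. We prove that history-dependent noise can replace this assumption. We keep Rhino's structural equations and give the noise variables an arbitrary smooth positive joint density, which may depend on the past through an unknown $r$-dimensional statistic. Suppose that each noise transformation has more than $r$ lagged parents and satisfies no algebraic differential equation up to a fixed order. Then the instantaneous graph and all instantaneous effects are identifiable. For $r=0$, or under a rank condition, so is the whole temporal model. The differential condition concerns the noise transformations alone and holds for almost all weights of a wide network. The smooth mechanisms are otherwise arbitrary, every pair of variables may be confounded, and no instrument or causal order is given. The threshold on $r$ is sharp. The proof extends to non-additive, cyclic and latent models, and it identifies non-linear ICA with arbitrarily dependent sources.

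## 1 Introduction

Recorded time series rarely contain every variable that drives them. Two clinical measurements may move together within an hour because one affects the other, because both respond to an unrecorded event, or for both reasons. These explanations predict different outcomes of a treatment, so a causal model has to separate them.

Three features make this hard: (1) a causal edge and a hidden cause can join the same pair of variables; (2) hidden causes can persist over time; (3) past observations can act on every present variable, so they need not be valid instruments.

Functional causal models for time series usually avoid these difficulties by assuming *causal sufficiency*, that is, mutually independent noise variables (Hyvärinen et al., 2010; Peters et al., 2013). Rhino (Gong et al., 2022) adds flexible history-dependent noise to this family. Its authors show that identifiability survives the addition, and they leave unobserved confounders for future work.

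We ask whether the history dependence can itself remove the confounding. As the history changes, it bends the distribution of each residual along that residual's own axis. If these axes can be located in the data, then the residuals are known, and so are the mechanisms. Independence plays no part in this reasoning. The difficulty is that a competing model is very flexible. It may choose another causal order, another joint noise law, and new mechanisms at every history.

Our contributions are:

- We prove that Rhino is structurally identifiable without causal sufficiency, for every smooth mechanism and every smooth confounding law of limited memory, under a generic condition on the noise transformations (Theorem 1).
- We show that the memory limit is sharp. For a known causal order and memoryless confounding, we give a necessary and sufficient condition and a closed formula for the effects (Theorem 2).
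- We extend the result to non-additive mechanisms, instantaneous cycles and latent variables (Theorems 3 and 4).

## 2 Background

**Structural equation models with history-dependent noise.** Let $X_t\in\mathbb R^D$, and write $h=(X_0,\dots,X_{t-1})$ for the history. Rhino's equations are

$$X_t^i=f_i\big(h,X_t^{\mathrm{pa}(i)}\big)+g_i(u_i,\epsilon_t^i),\qquad i=1,\dots,D. \tag{1}$$

The instantaneous parents $\mathrm{pa}(i)$ form a directed acyclic graph. We call $g_i$ the *flow* of node $i$. Its lagged parents form a subvector $u_i\in\mathbb R^{q_i}$ of $h$, and we set $q=\min_i q_i$. The functions $f_i,g_i$ use only the last $K$ time steps. A parent always means a variable on which the right-hand side actually depends, since any other argument can be frozen.

**Hidden confounders.** A hidden process that feeds into several noise variables makes them dependent. An edge whose endpoints have dependent noises is a *bow*. Without further structure a bow is not identifiable, because $Y=f(X)+\epsilon$ can be rewritten with any other function $\tilde f$ and the noise $\epsilon+f(X)-\tilde f(X)$.

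**Copulas.** The copula of a continuous random vector is the joint distribution function of its components after each has been transformed to a uniform variable by its own distribution function. Increasing componentwise maps leave it unchanged.

## 3 Rhino with hidden confounders

### 3.1 Model formulation

We keep (1) and drop the independence of the noises. Fix a time $t\ge K$. Smooth means $C^\infty$. A set of nodes is *ancestral* if it contains the instantaneous parents of its members.

**Assumption 1 (Regularity).** The functions $f_i,g_i$ are smooth, each $g_i(u,\cdot)$ is an increasing diffeomorphism of $\mathbb R$, and the history has full support.

**Assumption 2 (Confounding with memory $r$).** Given $h$, the vector $\epsilon_t$ has density $c(\cdot\mid\zeta(h))$. Here $\zeta$ is a smooth map into an open subset of $\mathbb R^r$, and $c(e\mid z)$ is smooth and positive. Its marginals $c_A(e_A\mid z)$ on ancestral sets $A$ are smooth.

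Both $c$ and $\zeta$ are unknown, and $\zeta$ may use the entire history. Subject to smoothness, examples include:

- serially independent hidden causes, of any number and strength ($r=0$);
- noise emitted by a hidden Markov chain with $r+1$ states, where $\zeta$ lists the predicted state probabilities;
- noise that is itself a Markov process of order $M$, where $r=MD$ and $t\ge K+M$.

When $r>0$, persistent confounding can imitate a lagged edge. We use the next assumption only to identify lagged effects in that case. Let $C(\cdot\mid h)$ be the copula of $\epsilon_t$ given $h$.

**Assumption 3 (Visible memory).** The joint and one-dimensional distribution functions of $c(\cdot\mid z)$ are $C^1$ in $(e,z)$. For a dense set of $h$ there are $v_1,\dots,v_r\in(0,1)^D$ such that the Jacobian of $(C(v_a\mid h))_{a\le r}$ with respect to the observations older than $K$ steps has rank $r$.

For example, this holds with $r=1$ for two standard Gaussian noises with conditional correlation $\tanh\epsilon^1_{t-K-1}$, when $t>2K$.

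### 3.2 Rich flows

Let $\Gamma_i(u,\cdot)$ be the inverse of $g_i(u,\cdot)$.

**Definition 1.** A flow with inverse $\Gamma(u,n)$ is *$m$-rich* if no non-zero polynomial with integer coefficients in the partial derivatives $\partial^\alpha\Gamma$, $1\le|\alpha|\le m$, vanishes on a non-empty open set of points $(u,n)$.

Almost every perturbation of any flow by a wide network is rich.

**Proposition 1 (Genericity).** Let $\Gamma^0$ be the inverse of a smooth flow with $q_i$ lagged parents, and let $W\ge\binom{m+q_i+1}{m}$. Put

$$\Gamma(u,n)=\Gamma^0(u,n)+\sum_{\nu=1}^W a_\nu\tanh\big(w_\nu\cdot(u,n)+d_\nu\big),$$

where $a_\nu$ and the last entry of $w_\nu$ are positive. For Lebesgue-almost all such weights, $\Gamma$ is the inverse of an $m$-rich flow.

The proof is in Appendix D.

## 4 Theoretical Considerations

We first state the main theorem, then examine its conditions, and finally extend it beyond (1). Tildes mark the ingredients of a competing model.

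### 4.1 Structural identifiability

**Theorem 1 (Identifiability without causal sufficiency).** There is an integer $m=m(D,K)$ with the following property. Let $\mathcal M$ and $\tilde{\mathcal M}$ be models of the form (1) that satisfy Assumptions 1 and 2 with memory $r$. Suppose that all flows of $\mathcal M$ are $m$-rich and have more than $r$ lagged parents. If the two models induce the same law of $(X_0,\dots,X_t)$, then:

**(a)** Each $\tilde f_i-f_i$ is a function of the history alone, and $\tilde\epsilon_t^i=\psi_i(h,\epsilon_t^i)$ for increasing diffeomorphisms $\psi_i(h,\cdot)$. Thus the models have the same instantaneous graph, the same instantaneous effects and the same conditional copula of the noise.

**(b)** If $r=0$, or if both models satisfy Assumption 3, then $\psi_i$ does not depend on $h$, and

$$\tilde f_i+\tilde g_i(\tilde u_i,\psi_i(e))=f_i+g_i(u_i,e)$$

identically. Thus the models have the same temporal graph and the same counterfactual trajectories.

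No richness is required of the competitor. There is also no exceptional set of mechanisms or confounding laws: linear $f_i$, Gaussian $c$ and a bow on every pair are all covered. So is independent noise, which means that the absence of instantaneous confounding is itself identifiable. Part (a) uses a single time step and needs no stationarity.

*Sketch of proof.* Appendix B contains the full argument, which has three steps.

**Prove a general elimination lemma.** Equality of the two likelihoods is a functional equation in many unknown functions. We linearize it by applying a derivation of the field $\mathbb R$ to all Taylor coefficients. A differential operator then removes each unknown function whose arguments fail to determine the arguments of $\Gamma_i$. What remains contradicts richness.

**Remove the downstream mechanisms.** The mechanisms of later nodes can see all arguments of $\Gamma_i$, so the lemma does not remove them. We build a separate operator for this purpose, using the richness of their own flows.

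**Pass from one node to the whole graph.** Take a sink of the competing graph. The first two steps show that any true residual involving this variable has the same level sets as the competitor's residual at that sink. Hence the node is also a true sink, with the same mechanism. We integrate it out and repeat. ∎

### 4.2 Necessity of the conditions

Call $g_i$ *location-scale* if $g_i(u,e)=\mu(u)+\sigma(u)\varphi(e)$. This includes history-independent noise.

**Theorem 2 (Sharpness and a closed formula).** Let $\mathcal M$ satisfy Assumptions 1 and 2 with $r=0$. Label the nodes in a causal order, and let $i\ge2$.

**(a)** There is a model with memory $q_i$ and the same law for which $\tilde f_i-f_i$ depends on $x_1$.

**(b)** Among models with memory $0$ and this causal order, the law determines $f_i$ up to a function of the history if and only if $g_i$ is not location-scale. In that case, for $j<i$,

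$$\frac{\partial f_i}{\partial x_j}(h,x_{<i})=-\frac{\partial_j\partial_iT_i(x)}{\partial_i^2T_i(x)}. \tag{2}$$

Here $T$ is the increasing triangular (Knothe–Rosenblatt) map from $p(\cdot\mid h)$ to $p(\cdot\mid h')$. The pair $(h',x_i)$ is any choice with non-zero denominator, and such a choice exists for every $(h,x_{<i})$.

When all flows have $q$ lagged parents, part (a) shows that Theorem 1 fails at $r=q$, however rich the flows are. Part (b) shows that the history must change the shape of the noise. Changes of variance alone are not enough.

### 4.3 Beyond additive and acyclic models

Consider the equations

$$X_t^i=F_i\Big(X_t^{\mathrm{pa}(i)},\ \theta_i\big(h,X_t^{\mathrm{pa}(i)}\big),\ g_i(u_i,\epsilon_t^i)\Big). \tag{3}$$

Both $F_i$ and $\theta_i$ are unknown and smooth, $\theta_i$ uses the last $K$ steps, and $F_i$ is an increasing diffeomorphism of $\mathbb R$ in its last argument. The dimension of $\theta_i$ is the *width* of the equation. This form includes post-non-linear models with a fixed outer map, and noise whose scale depends on instantaneous parents.

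**Theorem 3 (Non-additive mechanisms).** In Theorem 1, allow each equation of either model to have the form (1), or the form (3) with width less than $q$, where $q$ refers to $\mathcal M$. Then $\tilde\epsilon_t^i=\psi_i(h,\epsilon_t^i)$ for increasing diffeomorphisms $\psi_i(h,\cdot)$, and the instantaneous graphs agree. Under the conditions of Theorem 1(b), $\psi_i$ does not depend on $h$.

The width bound is also sharp. The edgeless model $X^i=g_i(u,\epsilon^i)$, $i=1,2$, with $u\in\mathbb R^q$, can be rewritten as

$$X^2=g_2\big(u,\Gamma_1(u,X^1)+\tilde\epsilon^2\big),\qquad \tilde\epsilon^2=\epsilon^2-\epsilon^1 .$$

This equation has width $q$ and a false edge.

Next we drop acyclicity. Consider

$$n_i:=R_i\big(X_t,\theta_i(h)\big)=g_i(u_i,\epsilon_t^i), \tag{4}$$

where $R_i,\theta_i$ are smooth and $x\mapsto n$ is a diffeomorphism of $\mathbb R^D$ for every $h$. This describes simultaneous equations with feedback. It also describes latent sources $n$ observed through an unknown non-linear mixing.

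**Theorem 4 (Cycles and latent variables).** Let two models of the form (4) satisfy Assumptions 1 and 2, omitting the conditions on $f_i$ and on marginals. Suppose that the flows of the first are $m$-rich, and that $r$ and all widths are less than its $q$. If the models induce the same law, then after a permutation $\tilde n_i=\Psi_i(h,n_i)$ for diffeomorphisms $\Psi_i(h,\cdot)$. If all widths are zero, $\Psi_i$ does not depend on $h$.

With zero width and memory, one scalar auxiliary variable therefore suffices to separate sources with an arbitrary smooth positive copula density.

**Validity of the likelihood objective.** Suppose one fits (1) together with a joint noise density, within the class of Theorem 1. Every minimizer of the expected conditional Kullback–Leibler divergence reproduces the true conditional law. It therefore has the true instantaneous graph.

## 5 Related Work

Earlier approaches to dependent noise fall into three groups. The first is causal discovery with hidden variables. Constraint-based methods return an equivalence class (Gerhardus & Runge, 2020). Geiger et al. (2015) treat linear autoregressions with hidden components. The non-linear additive results of Maeda & Shimizu (2021) and Ashman et al. (2023) do not identify bows. Mesters et al. (2026) weaken independence to one-sided mean independence in linear models. Theorem 1 complements the theorem of Gong et al. (2022), which needs independent noise but also covers history-independent flows.

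The second group comes from econometrics. Rigobon (2003), Klein & Vella (2010) and Lewbel (2012) identify linear effects through heteroskedasticity. Klein and Vella are closest in spirit, since they vary the scales of two errors whose correlation stays fixed. Their causal order is known and their effect is constant, which is why scales suffice there but not in Theorem 2(b). Fixed dependence with changing marginals is a standard time series model (Bollerslev, 1990; Chen & Fan, 2006). The nonparametric results of Torgovitsky (2015), D'Haultfœuille & Février (2015) and Berry & Haile (2018) rely on excluded instruments. Formula (2) borrows the matching of conditional ranks from the first two.

The third group is non-linear ICA, where noises are usually conditionally independent (Hyvärinen et al., 2019; Yamada et al., 2026). Khemakhem et al. (2020) allow dependence through a fixed base measure multiplied by componentwise exponential-family factors. Xu et al. (2026) allow arbitrary dependence under linear mixing and domain-specific rescaling. Theorem 4 is a non-linear counterpart of their result, and neither contains the other.

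The proof builds on classical ideas. Removing unknown functions by differentiation goes back to Abel (1823). The link between superpositions and algebraic differential equations is due to Hilbert (1902) and Ostrowski (1920). Derivations are a standard test of algebraic independence, as in Ax (1971).

## 6 Conclusion

Rich history-dependent noise identifies instantaneous causal mechanisms under hidden confounding, provided each flow has more lagged parents than the confounding has dimensions of memory.

The results have three limits. Hidden causes must act through the noise variables $\epsilon^i_t$. The flows must be smooth, which excludes spline flows with knots. Finally, the order $m$ produced by the proof is large, and we prove no finite-sample guarantee. Finding the least valid $m$ and the rates of estimation remains open.

## 7 Reproducibility Statement

Appendices A and B prove Theorems 1 and 3. Appendix C proves Theorem 4. Appendix D proves Theorem 2 and Proposition 1. The paper contains no experiments.

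## Appendix A. Likelihood derivation

We treat (1) and (3) together. Inverting $F_i$ in its last argument gives the residual and the noise as functions of $(h,x)$:

$$n_i=R_i(x,\theta_i),\qquad \epsilon_i=\Gamma_i\circ\pi_i,\qquad \pi_i:=(u_i,n_i).$$

For an additive equation, $\theta_i=f_i$ and $R_i=x_i-\theta_i$. Each $\pi_i$ is a submersion, because $\partial n_i/\partial x_i>0$. We write $\Gamma_i',\Gamma_i''$ for derivatives in $n$, evaluated at $\pi_i$.

For an ancestral set $A$, the maps $x_A\mapsto n_A$ and $x_A\mapsto\epsilon_A$ are triangular diffeomorphisms of $\mathbb R^A$. Hence

$$p(x_A\mid h)=c_A(\epsilon_A\mid\zeta(h))\prod_{j\in A}\frac{\partial\epsilon_j}{\partial x_j}. \tag{5}$$

Suppose the two models have the same law and $A$ is ancestral in both. By continuity and full support, their expressions (5) agree everywhere.

## Appendix B. Structural Identifiability

We prove Theorem 3 and obtain Theorem 1 as its additive case. The steps are:

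1. Prove an elimination lemma for rich flows (B.1).
2. Remove the downstream mechanisms (B.2).
3. Match one residual, and then all residuals (B.3).
4. Identify the lagged effects (B.4).

In B.1–B.3 we freeze the observations older than $K$ steps at arbitrary values, so that $h\in\mathbb R^{DK}$. The memory and all widths are at most $DK$. *Bounded* means bounded by a function of $D$ and $K$. To *shrink* an open set is to replace it by a non-empty open subset.

### B.1 A general elimination lemma

A *derivation* is an additive map $\delta:\mathbb R\to\mathbb R$ with $\delta(ab)=a\delta(b)+b\delta(a)$. We use one standard fact: on finitely many reals that are algebraically independent over $\mathbb Q$, a derivation can take arbitrary prescribed values. Indeed, complete them to a transcendence basis, define $\delta$ on the resulting rational function field, and extend it through the separable algebraic extension to $\mathbb R$ (Lang, 2002, Chapter VIII, §5).

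Fix coordinates $\omega$ on an open set $U$. Write $[\phi]$ for the formal Taylor series of $\phi$ at a base point $\omega_0\in U$. A derivation acts on series coefficient by coefficient. This action obeys the product rule and commutes with partial derivatives.

For a smooth map $\rho$ and a formal series $\beta$, put $\beta\circ\rho=\beta([\rho]-\rho(\omega_0))$. If $B$ is smooth, with Taylor series $[B]$ at $\rho(\omega_0)$, then the product rule applied to each monomial gives

$$\delta[B\circ\rho]=(\delta[B])\circ\rho+\sum_a[(\partial_aB)\circ\rho]\;\delta\big([\rho_a]-\rho_a(\omega_0)\big). \tag{6}$$

Let $\mathcal R$ be a non-empty finite list of smooth maps on $U$. An *$\mathcal R$-sum* is an expression

$$\sum_{\nu=1}^N[w_\nu]\cdot(\beta_\nu\circ\rho_\nu),\qquad\rho_\nu\in\mathcal R.$$

The smooth functions $w_\nu$ and the labels $\rho_\nu$ must not depend on $\omega_0$ or $\delta$. The formal series $\beta_\nu$ may depend on both. Constants are $\mathcal R$-sums. A linear differential operator with smooth coefficients turns each term into a sum of terms with the same label.

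Write $\equiv$ for equality up to an $\mathcal R$-sum, for all $\omega_0$ and $\delta$. Call $\phi$ *negligible* if $\delta[\phi]\equiv0$. The product rule and (6) give three rules.

- **(R1)** Coordinates are negligible. Sums, products, quotients and partial derivatives of negligible functions are negligible.
- **(R2)** If $\rho\in\mathcal R$, then $\delta[B\circ\rho]\equiv\sum_a[(\partial_aB)\circ\rho]\,\delta[\rho_a]$. In particular, $B\circ\rho$ is negligible if the components of $\rho$ are.
- **(R3)** Let $\pi$ be any map with negligible components, and put $\gamma=\delta\big([\Gamma]-\Gamma(\pi(\omega_0))\big)$. Then $\delta[(\partial^\alpha\Gamma)\circ\pi]\equiv(\partial^\alpha\gamma)\circ\pi$.

Say that $\rho$ *misses* $\pi$ if, at every point of $U$, some vector is killed by $d\rho$ but not by $d\pi$.

**Lemma 1 (Elimination).** Let $\pi$ be a submersion on $U$ that is missed by every $\rho\in\mathcal R$. Let $\Gamma$ be the inverse of an $m$-rich flow, and define $\gamma$ as in (R3). Suppose that smooth functions $a_\alpha$ satisfy

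$$\sum_{|\alpha|\le2}[a_\alpha]\,(\partial^\alpha\gamma)\circ\pi\equiv0. \tag{7}$$

If $m$ is large enough, then $a_\alpha=0$ on $U$ for all $|\alpha|\ge1$. The required $m$ depends only on the number of terms in the $\mathcal R$-sum and on the number and dimensions of the maps.

*Proof.* Suppose not. Let $\kappa\ge1$ be the largest order of a coefficient that is not identically zero. Shrink $U$ so that the form $a(\xi)=\sum_{|\alpha|=\kappa}a_\alpha\xi^\alpha$ is non-zero at every point and every $\rho\in\mathcal R$ has constant rank. After shrinking again, there are smooth vector fields $V_\rho$ with

$$V_\rho\rho=0,\qquad v_\rho:=d\pi(V_\rho)\ne0\quad\text{throughout }U.$$

Take one label $\rho$, put $V=V_\rho$, and let $w$ be the vector of the coefficients $w_\nu$ with this label. At each point, let $k$ be the least integer for which $V^kw$ lies in the span of $w,\dots,V^{k-1}w$. Then $k\le N$. Linear independence is an open condition, so $k$ is constant near a point where it is maximal. There we have $V^kw=\sum_{j<k}\lambda_jV^jw$ with smooth $\lambda_j$.

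Since $V(\beta\circ\rho)=0$ for every formal $\beta$, the operator

$$L=V^k-\sum_{j<k}\lambda_jV^j$$

kills all terms labelled $\rho$. It turns each other term into terms with the same label, whose number is controlled by $k$ and the dimensions.

Repeat this for each remaining label, using the new coefficients each time. On a smaller open set we obtain an operator $\mathcal D$ of controlled order $\mu$, with top-order part $\prod_\rho V_\rho^{k_\rho}$, such that

$$\mathcal D\sum_\alpha[a_\alpha]\,(\partial^\alpha\gamma)\circ\pi=0 \tag{8}$$

for every base point and every derivation.

Let $m\ge\mu+2$. The set $\pi(U)$ is open, and there are countably many integer polynomials. By richness and Baire's theorem, we can choose $\omega_0$ so that the numbers $\partial^\alpha\Gamma(\pi(\omega_0))$, $1\le|\alpha|\le m$, are algebraically independent. Thus, for any homogeneous polynomial $\gamma_0$ of degree $\mu+\kappa$, some derivation gives $\gamma=\gamma_0+{}$terms of higher degree.

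For this derivation, the constant term of (8) reads

$$a(\partial)\prod_\rho(v_\rho\cdot\partial)^{k_\rho}\,\gamma_0=0,$$

with all coefficients evaluated at $\omega_0$. The operator is a product of non-zero homogeneous operators with constant coefficients, of total order $\mu+\kappa$. It cannot kill every $\gamma_0$ of that degree. This is a contradiction. ∎

Every use of Lemma 1 below involves a bounded number of maps and terms. A single $m=m(D,K)$ therefore serves for all of them.

### B.2 Removing the downstream mechanisms

Fix an ancestral set of $\mathcal M$ and label it $1,\dots,k$ in a causal order. We drop the subscript $A$. Both $(h,x)$ and $(h,n)$ are global coordinates. Let $Y_j=\partial/\partial n_j$ in the second system. These fields commute, and $Y_l$ kills functions of $(h,x_{<j})$ whenever $l\ge j$.

The bounds on memory and width enter through two observations, valid for all $i$ and $j$.

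- **(O1)** The map $(\epsilon,\zeta)$ misses $\pi_i$. Since $r<q_i$, some non-zero displacement of $u_i$ is killed by $d\zeta$. Complete it by the displacement of $x$ that makes $d\epsilon$ vanish.
- **(O2)** If equation $j$ is non-additive, then $(x,\theta_j)$ and $(x_{<j},\theta_j,n_j)$ miss $\pi_i$. With $x$ fixed, some non-zero displacement of $u_i$ is killed by $d\theta_j$. For the second map, also adjust $x_j$ so that $dn_j$ vanishes.

The same arguments apply to the competitor's maps $(\tilde\epsilon,\tilde\zeta)$ and $(x,\tilde\theta_j)$.

Write $c_j=(\partial_{e_j}\log c)(\epsilon\mid\zeta)$, and define

$$\ell_j=\frac{\Gamma_j''}{\Gamma_j'}+\Gamma_j'c_j,\qquad \eta_j=(\partial_\theta R_j)(x,\theta_j),\qquad S_j=\ell_j\eta_j+Y_j\eta_j.$$

The vector $S_j$ is the score of the likelihood with respect to $\theta_j$. The vector $\eta_j$ depends only on $(h,x_{\le j})$, and it equals $-1$ for an additive equation.

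**Lemma 2 (Separation).** Fix $i$. Any non-empty open set can be shrunk so that it carries a linear differential operator $E$ in $Y_{i+1},\dots,Y_k$, with smooth coefficients and bounded order, such that:

- $E1$ is nowhere zero;
- $E(\beta\cdot[S_j])=0$ for every $j>i$ and every vector $\beta$ of formal series killed by $Y_j,\dots,Y_k$.

*Proof.* **Construction.** For $j=k,k-1,\dots,i$ we build a finite column $\mathbf E_j$ of operators in $Y_{j+1},\dots,Y_k$, shrinking the set as needed, with two properties:

1. $\mathbf E_j(\beta\cdot[S_l])=0$ for all $l>j$ and all formal $\beta$ killed by $Y_l,\dots,Y_k$.
2. If $\phi$ is smooth on an open subset and $\mathbf E_j\phi=0$, then $\phi=\sum_{l>j}\lambda_l\cdot S_l$, where each $\lambda_l$ is smooth and killed by $Y_l,\dots,Y_k$.

Let $\mathbf E_k$ be the identity. Given $\mathbf E_j$ with $j>i$, let $\mathbf J_N$ list the operators $Y^\alpha\mathbf E_j$, where $Y^\alpha$ ranges over the monomials of degree at most $N$ in $Y_j,\dots,Y_k$. Let $b=\dim\theta_j$. Applying $\mathbf J_N$ to the components of $S_j$ gives a matrix $W_N$ with $b$ columns.

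Shrink the set so that $W_0,\dots,W_{b+1}$ have constant rank. The ranks are non-decreasing and at most $b$, so $W_N$ and $W_{N+1}$ have equal rank for some $N\le b$. Shrink again so that a fixed set of columns is a basis of the column space of $W_N$. The same columns then form a basis for $W_{N+1}$. Let $\Pi$ be the orthogonal projection onto the complement of the column space of $W_{N+1}$, and put

$$\mathbf E_{j-1}=\Pi\,\mathbf J_{N+1}.$$

Property 1 holds for $l>j$ by induction. It holds for $l=j$ because $\mathbf J_{N+1}(\beta\cdot[S_j])=[W_{N+1}]\beta$.

For property 2, suppose $\mathbf E_{j-1}\phi=0$. Then $\mathbf J_{N+1}\phi=W_{N+1}\lambda_j$ for a unique smooth $\lambda_j$ supported on the chosen columns. Apply $Y_l$, $l\ge j$, to the rows $\mathbf J_N\phi=W_N\lambda_j$. The operators $Y_l\mathbf J_N$ are rows of $\mathbf J_{N+1}$, so comparison gives $W_NY_l\lambda_j=0$. Hence $Y_l\lambda_j=0$. It follows that $\mathbf E_j(\phi-\lambda_j\cdot S_j)=0$, and the induction hypothesis applies.

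**Non-vanishing.** If $\mathbf E_i1$ is not identically zero, take a suitable row as $E$ and shrink the set. Otherwise, property 2 gives

$$1=\sum_{l>i}(\chi_l\ell_l+Y_l\chi_l),\qquad\chi_l=\lambda_l\cdot\eta_l. \tag{9}$$

Restrict to a box in the coordinates $(h,n)$, so that $\lambda_l$ is a function of $(h,n_{<l})$. Let $j$ be the largest index for which $\chi_j$ is not identically zero on the box. It exists because the sum equals $1$.

Take Taylor series in the coordinates $(h,n)$, with $\Gamma=\Gamma_j$ and $\pi=\pi_j$. Let $\mathcal R$ consist of

$$(h,n_{<j}),\qquad (h,n_l)\ \ (l\ne j),\qquad(\epsilon,\zeta),$$

and also $\tau=(x_{<j},\theta_j,n_j)$ if equation $j$ is non-additive. All these maps miss $\pi_j$. Use $Y_j$ for the first two kinds, and (O1) and (O2) for the rest.

The functions $\zeta,x_{<j},\theta_j,\lambda_j$ and $\chi_l$ for $l<j$ depend only on $(h,n_{<j})$, so they are negligible. So is $\eta_j$, which is constant or a smooth function of $\tau$. Hence $\chi_j$ and all $Y_l\chi_l$ are negligible. For $l\ne j$, so are $\epsilon_l,\Gamma_l',\Gamma_l''$. By (R2) and (R3), each $\delta[c_l]$ is equivalent to a smooth multiple of $\gamma\circ\pi_j$.

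Applying $\delta$ to (9) therefore gives

$$[\chi_j/\Gamma_j']\,(\partial_n^2\gamma)\circ\pi_j+[a_1]\,(\partial_n\gamma)\circ\pi_j+[a_0]\,\gamma\circ\pi_j\equiv0$$

for some smooth $a_0,a_1$. Lemma 1 forces $\chi_j=0$ on the box, a contradiction. ∎

### B.3 From one residual to the whole graph

**Lemma 3 (Matching).** Let $A$ be ancestral in both models, and let $s\in A$ have no child in $A$ in the competing graph. For each $i\in A$, the differentials $d_xn_i$ and $d_x\tilde n_s$ are proportional at every point where $\partial n_i/\partial x_s\ne0$.

*Proof.* Label $A$ as in B.2. If the claim fails at a point, it fails on an open set $U$. Take Taylor series in the coordinates $(h,x)$, with $\Gamma=\Gamma_i$ and $\pi=\pi_i$. Let $\mathcal R$ consist of the following maps.

| Map | Why it misses $\pi_i$ on $U$ |
|---|---|
| $(h,x_{<i})$, and $(h,n_j)$ for $j\ne i$ | the vector $Y_i$ |
| $(\epsilon,\zeta)$ and $(\tilde\epsilon,\tilde\zeta)$ | (O1) |
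| $(x,\theta_j)$ and $(x,\tilde\theta_s)$, for non-additive equations | (O2) |
| $(h,x_{A\setminus\{s\}})$ | $\partial n_i/\partial x_s\ne0$ |
| $(h,\tilde n_s)$ | $d_xn_i$ and $d_x\tilde n_s$ are not proportional |

**The competing likelihood.** Since $s$ is a sink, the functions $\tilde\theta_s$, $\tilde\zeta$ and $\tilde\epsilon_j$ for $j\ne s$ depend only on $(h,x_{A\setminus\{s\}})$. They are negligible. By (R1) and (R2), so are $\tilde n_s$, then $\tilde\epsilon_s$, and then $\tilde c(\tilde\epsilon\mid\tilde\zeta)$. Formula (5) now gives $\delta[p]\equiv0$.

**The true likelihood.** The function $\zeta$ is negligible, and so are $\theta_j$ and $n_j$ for $j\le i$. For $j>i$, the series $\beta_j=\delta[\theta_j]$ involves only $(h,x_{<j})$, and $\delta[n_j]\equiv[\eta_j]\cdot\beta_j$. Thus

$$\delta[\epsilon_j]\equiv\begin{cases}0,&j<i,\\ \gamma\circ\pi_i,&j=i,\\ {[\Gamma_j'\eta_j]}\cdot\beta_j,&j>i.\end{cases}$$

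By (5) and (R2),

$$\frac{\delta[p]}{[p]}\equiv\sum_j\left([c_j]\,\delta[\epsilon_j]+\frac{\partial_{x_j}\delta[\epsilon_j]}{[\partial_{x_j}\epsilon_j]}\right).$$

On functions of $(h,x_{\le j})$ we have $\partial_{x_j}=(\partial_{x_j}n_j)Y_j$. Substituting, and using $\delta[p]\equiv0$, we get

$$[1/\Gamma_i']\,(\partial_n\gamma)\circ\pi_i+[c_i]\,\gamma\circ\pi_i+\sum_{j>i}\beta_j\cdot[S_j]\equiv0. \tag{10}$$

Shrink $U$ and apply the operator $E$ of Lemma 2. It kills the last sum. It commutes with multiplication by any series in $\pi_i$, because $Y_l\pi_i=0$ for $l>i$. Hence

$$[E1/\Gamma_i']\,(\partial_n\gamma)\circ\pi_i+[Ec_i]\,\gamma\circ\pi_i\equiv0.$$

Lemma 1 gives $E1=0$, which contradicts Lemma 2. ∎

*Proof of the instantaneous parts of Theorems 1 and 3.* Start with $A=\{1,\dots,D\}$, and choose $s$ as in Lemma 3. The lemma holds for every value of the frozen observations.

Since $\partial n_s/\partial x_s>0$, the differentials $d_xn_s$ and $d_x\tilde n_s$ are proportional everywhere. The factor is positive, because $\partial\tilde n_s/\partial x_s>0$ as well. As $n_A$ ranges over all of $\mathbb R^A$, it follows that $\tilde n_s=\Psi_s(h,n_s)$ with $\Psi_s(h,\cdot)$ an increasing diffeomorphism.

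Suppose that $\partial n_i/\partial x_s\ne0$ at some point, for some $i\in A\setminus\{s\}$. Then $d_xn_i$ is proportional to $d_xn_s$ there. This is impossible, since $x_A\mapsto n_A$ is a diffeomorphism. So $s$ has no true child in $A$, and $A\setminus\{s\}$ is ancestral in both models.

By induction, $\tilde n_i=\Psi_i(h,n_i)$ for every $i$. Thus $n_i$ and $\tilde n_i$ depend on the same coordinates of $x$, so the instantaneous graphs agree. Composing with the flows gives $\tilde\epsilon_i=\psi_i(h,\epsilon_i)$, with $\psi_i$ smooth and increasing in $\epsilon_i$. Hence the conditional copulas agree.

If both equations for node $i$ are additive, then $\partial_{x_i}n_i=\partial_{x_i}\tilde n_i=1$. So $d_xn_i=d_x\tilde n_i$, and $\tilde f_i-f_i$ depends only on $h$. ∎

### B.4 Identifiability of the lagged effects

Now let $h$ be the full history. The map $\psi_i$ depends only on its last $K$ steps, because all structural functions do. Let $P_i(\cdot\mid z)$ be the distribution function of the $i$th marginal of $c(\cdot\mid z)$. Then

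$$P_i(e\mid\zeta(h))=\tilde P_i\big(\psi_i(h,e)\mid\tilde\zeta(h)\big). \tag{11}$$

If $r=0$, strict monotonicity of $\tilde P_i$ shows that $\psi_i$ does not depend on $h$.

Otherwise, take a history and points $v_a$ as in Assumption 3, and put $\Phi(h)=(C(v_a\mid h))_{a\le r}$. The copulas agree, so $\Phi=\phi\circ\zeta=\tilde\phi\circ\tilde\zeta$ for $C^1$ maps $\phi,\tilde\phi$ from open subsets of $\mathbb R^r$ to $\mathbb R^r$. Since $d\Phi$ has rank $r$, both $d\phi$ and $d\tilde\phi$ are invertible at the relevant points. Therefore

$$\ker d\Phi=\ker d\zeta=\ker d\tilde\zeta.$$

Let $y$ be any displacement of the last $K$ steps. By Assumption 3, some displacement $y'$ of the older observations satisfies $d\Phi(y+y')=0$. Differentiating (11) along $y+y'$ gives

$$(\partial_e\tilde P_i)\,\partial_y\psi_i=0.$$

The first factor is positive, because $\tilde c$ is continuous and positive. So $\partial_h\psi_i=0$ on a dense set of histories, and hence everywhere.

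The identity $\tilde\epsilon_i(h,x)=\psi_i(\epsilon_i(h,x))$ says that the two structural equations agree after relabelling the noise. This completes the proofs of Theorems 1 and 3. ∎

## Appendix C. Cycles and latent variables

*Proof of Theorem 4.* The likelihood is

$$p=c(\epsilon\mid\zeta)\,\lvert\det\partial_xn\rvert\prod_j\Gamma_j',$$

and the determinant has constant sign. Suppose that at some point $d_xn_i$ is proportional to none of the $d_x\tilde n_j$. Freeze the observations older than $K$ steps. The same then holds on an open set.

Take Taylor series in $(h,x)$, with $\Gamma=\Gamma_i$ and $\pi=\pi_i$. Let $\mathcal R$ consist of:

- $h$, and $(h,n_j)$ for $j\ne i$, which miss $\pi_i$ because of $Y_i$;
- $(\epsilon,\zeta)$, $(\tilde\epsilon,\tilde\zeta)$, and all $(x,\theta_j)$ and $(x,\tilde\theta_j)$, which miss $\pi_i$ by the arguments for (O1) and (O2);
- all $(h,\tilde n_j)$, which miss $\pi_i$ by supposition.

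By (R1) and (R2), all $n_j$, all $\epsilon_j$ and $\Gamma'_j$ with $j\ne i$, and the competing likelihood are negligible. Applying $\delta$ to the true likelihood therefore gives

$$[1/\Gamma_i']\,(\partial_n\gamma)\circ\pi_i+[c_i]\,\gamma\circ\pi_i\equiv0.$$

This contradicts Lemma 1.

Hence the invertible matrix $\partial n/\partial\tilde n$ has exactly one non-zero entry in each row, at every $(h,x)$. Its pattern is a permutation. The pattern is locally constant, and therefore constant. This gives the componentwise relation. If all widths are zero, then $n$ and $\tilde n$ are functions of $x$ alone, so the relation does not involve $h$. ∎

## Appendix D. Sharpness and genericity

### D.1 Proof of Theorem 2

Node $1$ has no instantaneous parents, so $\epsilon_1$ is a function of $(h,x_1)$, strictly increasing in $x_1$. In both counterexamples we change only equation $i$.

**Part (a).** For $\lambda\ne0$, put

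$$\tilde f_i=f_i+\lambda\epsilon_1,\qquad\tilde g_i(u,e)=e,\qquad\tilde\epsilon_i=g_i(u_i,\epsilon_i)-\lambda\epsilon_1.$$

The observations are unchanged. The law of $\tilde\epsilon$ given $h$ depends only on $u_i$, so the memory is $q_i$.

**Part (b), location-scale flows.** We may take $\varphi=g_i(u^0,\cdot)$ for a fixed $u^0$. Then $\mu$ and $\sigma>0$ are smooth. Put

$$\tilde f_i=f_i+\lambda\sigma(u_i)\epsilon_1,\qquad\tilde g_i(u,e)=\mu(u)+\sigma(u)e,\qquad\tilde\epsilon_i=\varphi(\epsilon_i)-\lambda\epsilon_1.$$

The observations are again unchanged, and the memory is $0$.

In both cases, choose $\lambda\ne0$ so that $\tilde f_i$ depends on $x_1$. This excludes at most one further value. Every ancestral set of the new model is then ancestral in the old one, and it contains $1$ if it contains $i$. Its noise density is the image of the old one under a diffeomorphism that depends smoothly on $u_i$. So Assumption 2 holds.

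**Part (b), other flows.** Fix histories $h,h'$, with lagged parents $u_i,u_i'$. Consider the map that recovers $\epsilon$ from $x$ under $h$ and then solves (1) with the same noise under $h'$. It is a triangular diffeomorphism, increasing in each diagonal variable. Since $r=0$, it carries $p(\cdot\mid h)$ to $p(\cdot\mid h')$.

It therefore matches the successive conditional distribution functions of the two laws. So it equals $T$ and is determined by the observed law. Explicitly,

$$T_i(x)=f_i\big(h',T_{<i}(x)\big)+\vartheta\big(x_i-f_i(h,x_{<i})\big),\qquad\vartheta=g_i\big(u_i',\Gamma_i(u_i,\cdot)\big).$$

Thus $\partial_i^2T_i=\vartheta''$ and $\partial_j\partial_iT_i=-\vartheta''\,\partial_jf_i$, which gives (2).

If $\vartheta$ were affine for every $h'$, then $g_i$ would be location-scale. So for every $h$, some $h'$ makes $\vartheta''$ non-zero somewhere. For each $x_{<i}$, a choice of $x_i$ reaches such a point. Formula (2) then determines the gradient of $f_i(h,\cdot)$ everywhere. The same computation applies to any competitor with memory $0$ and this order, with the same $T$. ∎

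### D.2 Proof of Proposition 1

The added network is bounded and increasing in $n$, so $\Gamma(u,\cdot)$ is an increasing diffeomorphism. Fix a point $y=(u,n)$, and let $N\le W$ be the number of multi-indices with $1\le|\alpha|\le m$. The vector of the corresponding derivatives of $\Gamma$ at $y$ is a constant plus $\sum_\nu a_\nu\xi(w_\nu,d_\nu)$, where

$$\xi_\alpha(w,d)=w^\alpha\tanh^{(|\alpha|)}(w\cdot y+d).$$

After the substitution $d'=w\cdot y+d$, these are distinct monomials in $w$ multiplied by non-zero functions of $d'$. They are therefore linearly independent. Hence $\det(\xi(w_\nu,d_\nu))_{\nu\le N}$ is a non-zero analytic function of the inner weights.

For almost all inner weights, the affine map from $a$ to the vector of derivatives is thus onto $\mathbb R^N$. Vectors with algebraically dependent entries form a countable union of null sets. By Fubini's theorem, the derivatives at $y$ are algebraically independent for almost all weights.

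For almost all weights this holds at every rational point $y$ simultaneously. Every non-empty open set contains such a point, so the flow is $m$-rich. ∎
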